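\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Convergence Proof for Randomized Subspace Normalized SGD under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Omiya, Poirion and Takeda proved that randomized subspace normalized SGD (RS-NSGD) converges with high probability when the gradient noise has only a finite $p$-th moment. We give a short proof of their theorem. The analysis in expectation produces a nonnegative supermartingale, and we observe that its square root is a supermartingale with uniformly bounded fluctuations. The theorem then follows from the Azuma--Hoeffding inequality. The resulting bound has one term fewer than the original and a better dependence on the dimension. We also give short proofs of their in-expectation theorem for RS-NSGD and their high-probability theorem for the unnormalized method (RS-SGD), with no loss in any constant.
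\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
\min_{x\in\R^d}F(x),\qquad F(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)],
\]
with $F$ smooth and possibly nonconvex. A randomized subspace method \cite{kozak,flynn} observes a minibatch gradient $g_k$ only through $P_k^\top g_k$, where $P_k\in\R^{d\times r}$ is a random matrix. To cope with heavy-tailed noise, Omiya, Poirion and Takeda \cite{opt} introduced the RS-NSGD iteration
\[
x_{k+1}=x_k-\bar\eta\,\frac{P_kP_k^\top g_k}{\|P_k^\top g_k\|}.
\]
Their high-probability theorem \cite[Theorem~5.5]{opt} is our main subject. Suppose that $F$ is $L$-smooth with initial gap $\Delta_0$, and that the noise is centered with $p$-th moment at most $\sigma^p$, where $p\in(1,2]$. Take the stepsize $\bar\eta=\eta T^{-u}$ and the batch size $\bar B=\lceil\max\{1,BT^q\}\rceil$, with $\eta,B,q>0$ and $u\in(0,1)$. The theorem states that, with probability at least $1-\delta$,
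\begin{equation}\label{eq:target}
\begin{split}
\frac1T\sum_{k=0}^{T-1}\|\nabla F(x_k)\|\le{}&
\frac{2\Delta_0}{\tau\eta T^{1-u}}
+\frac{\kappa\eta L}{\tau T^u}\Bigl(1+\frac{12\sqrt\kappa}{\tau}\log\frac1\delta\Bigr)\\
&+\frac{8\sigma}{\max\{1,BT^q\}^{(p-1)/p}}
+\frac{17\kappa\sqrt{\Delta_0L}}{\tau^2T}\log\frac1\delta .
\end{split}
\end{equation}
Here $\kappa=d/r$, and $\tau\in(0,1]$ depends only on $d$ and $r$.

The only earlier proof we know, that of \cite{opt}, adapts the analysis of full-dimensional NSGD by H\"ubler, Fatkhullin and He \cite{hfh}. Its difficulty is that the $k$-th martingale increment has size proportional to $\|\nabla F(x_k)\|$, the very quantity to be bounded. It therefore uses a concentration inequality with random scales and a free parameter, which produces a sum of squared gradient norms. This sum is controlled by a worst-case estimate of the gradient growth along the trajectory, and the parameter is then tuned so that the sum can be absorbed into the left-hand side.

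\paragraph{New argument: the square root of the potential.}
The in-expectation analysis amounts to saying that
\[
V_k=F(x_k)-\inf F+A_k
\]
is a supermartingale, for a suitable $A_k\ge0$ that is known one step in advance. By Jensen's inequality, $\sqrt{V_k}$ is a supermartingale too. The square root of a nonnegative $L$-smooth function is \emph{globally Lipschitz}, and normalized steps have bounded length. Hence the fluctuations of $\sqrt{V_k}$ are bounded by a constant, however large the gradient is, and Azuma--Hoeffding applies directly. There is no gradient growth to estimate, no parameter to tune and no term to absorb.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:target}.}
\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{opt} & This work\\
\midrule
Expected descent & mean direction, by differentiating under $\E$ & triangle inequality in $\R^r$\\
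Minibatch error & vector von Bahr--Esseen inequality (via \cite{hfh}) & symmetrization\\
Concentration & inequality with random scales & Azuma--Hoeffding\\
Squared gradient norms & growth estimate, tuning, absorption & do not arise\\
\midrule
Coefficient of $\log(1/\delta)$ & $12\kappa^{3/2}\bar\eta L/\tau^2+17\kappa\sqrt{\Delta_0L}/(\tau^2T)$ & $2\kappa\bar\eta L/\tau$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
We prove all three convergence theorems in the body of \cite{opt}, without invoking any of its lemmas.
\begin{itemize}
\item \textbf{RS-NSGD, in expectation and with high probability.}
One supermartingale gives both \cite[Theorem~5.4]{opt} and a stronger form of \eqref{eq:target}. Table~\ref{tab:comparison} compares the arguments, and Appendix~\ref{app:nsgd} contains the complete proof.
\item \textbf{RS-SGD under sub-Gaussian noise.}
We prove a stronger form of \cite[Theorem~4.2]{opt}. Here we keep the outline of the original proof, but one Gaussian integral replaces its tail, moment and covering estimates.
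\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_{\LL}:=(v^\top\LL v)^{1/2}$ for a positive semidefinite matrix $\LL$. Throughout, $1\le r\le d$, $\delta\in(0,1)$, and
\[
\kappa:=d/r,\qquad \Lambda:=\log(1/\delta).
\]

\section{Preliminaries}
\subsection{Oracle complexity}
As in \cite{opt}, one directional derivative of $f(\cdot,\xi)$ counts as one oracle call, so $T$ iterations with batch size $\bar B$ cost $r\bar BT$ calls. Complexity bounds refer to reaching $\min_k\|\nabla F(x_k)\|\le\epsilon$ for small $\epsilon$. The symbol $\tilde{\mathcal O}$ suppresses absolute constants and powers of $\log(2/\delta)$.

\subsection{Properties of Haar Random Matrices}
Let $P$ be $\sqrt\kappa$ times the first $r$ columns of a Haar-distributed orthogonal $d\times d$ matrix. We use three standard facts.

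\smallskip\noindent
\textbf{(i)} The law of $P$ is invariant under $P\mapsto UP$ for each orthogonal $U$.\\
\textbf{(ii)} $\|Pz\|=\sqrt\kappa\,\|z\|$ for all $z\in\R^r$.\\
\textbf{(iii)} For a unit vector $w$, the variable $\|P^\top w\|^2/\kappa$ has law $\mathrm{Beta}(\frac r2,\frac{d-r}2)$, read as the constant $1$ if $r=d$. In particular, $\E\|P^\top w\|^2=1$ and $P^\top w\ne0$ almost surely.

\smallskip
For a unit vector $w$, put $\tau:=\E\|P^\top w\|$ and $\mu:=\mathbb P(\|P^\top w\|^2\ge\frac12)$. By (iii), neither depends on $w$, we have $0<\tau\le1$, and
\begin{equation}\label{eq:tau}
\E\|P^\top v\|=\tau\|v\|\qquad\text{for all }v\in\R^d.
\end{equation}
These are the constants $\tau$ and $\mu$ of \cite{opt}.\footnote{They are given there in closed form. For $r<d$, (iii) yields $\mu=1-I_{r/(2d)}(\frac r2,\frac{d-r}2)$, with $I$ the regularized incomplete Beta function, and $\mu=1$ for $r=d$. For $\tau$, let $Z_m\sim N(0,I_m)$ and average \eqref{eq:tau} over $v=Z_d$. Given $P$, the vector $P^\top Z_d$ has the law of $\sqrt\kappa Z_r$, so $\tau=\sqrt\kappa\,\E\|Z_r\|/\E\|Z_d\|=\sqrt\kappa\,\Gamma(\frac{r+1}2)\Gamma(\frac d2)/\bigl(\Gamma(\frac r2)\Gamma(\frac{d+1}2)\bigr)$. The proofs do not use these formulas.}

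\subsection{Problem Setting and Assumptions}
\begin{assumption}[Lower boundedness]\label{ass:lower}
$F_*:=\inf F$ is finite. We put $\Delta_0:=F(x_0)-F_*$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
$F$ is differentiable, and a nonzero symmetric positive semidefinite matrix $\LL$ satisfies
\[
F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12\|v\|_{\LL}^2\qquad\text{for all }x,v\in\R^d.
\]
\end{assumption}
Every $L$-smooth function satisfies this with $\LL=LI_d$. Lipschitz continuity of $\nabla F$, which \cite{opt} also assumes, will not be needed.

\begin{assumption}[Unbiasedness]\label{ass:unbiased}
For each $x$, the noise $X(x,\xi):=\nabla f(x,\xi)-\nabla F(x)$ has mean zero.
\end{assumption}

Each result uses one of two noise models, with a parameter $\sigma>0$.

\begin{assumption}[Sub-Gaussian noise]\label{ass:subg}
$\E\exp(\lambda^2\|X(x,\xi)\|^2)\le\exp(\lambda^2\sigma^2)$ for all $x$ and all $|\lambda|\le1/\sigma$.
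\end{assumption}

\begin{assumption}[Bounded $p$-th moment]\label{ass:p}
There is $p\in(1,2]$ with $\E\|X(x,\xi)\|^p\le\sigma^p$ for all $x$.
\end{assumption}

\section{Randomized Subspace Stochastic Optimization}
Fix any stepsize $\bar\eta>0$ and any integers $\bar B,T\ge1$. Iteration $k\in\{0,\dots,T-1\}$ draws a copy $P_k$ of $P$ and samples $\xi_k^1,\dots,\xi_k^{\bar B}\sim\mathcal D$, independently of each other and of the past. Set
\[
g_k:=\frac1{\bar B}\sum_{j=1}^{\bar B}\nabla f(x_k,\xi_k^j),\qquad
n_k:=g_k-\nabla F(x_k),\qquad u_k:=P_k^\top g_k .
\]
We write $\cF_k$ for the $\sigma$-field generated by the draws before iteration $k$, and $\E_k:=\E[\,\cdot\mid\cF_k]$.

\paragraph{RS-SGD.} The update is $x_{k+1}=x_k-\bar\eta P_ku_k$.

\paragraph{RS-NSGD.} The update is $x_{k+1}=x_k-\bar\eta G_k$, where $G_k:=P_k\hat u_k$, with $\hat z:=z/\|z\|$ for $z\neq0$ and $\hat0:=0$. By (ii),
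\begin{equation}\label{eq:step}
\|G_k\|\le\sqrt\kappa .
\end{equation}

\section{High-Probability Convergence of RS-SGD}
The two results of this section are proved in Appendix~\ref{app:sgd}. They are not used for RS-NSGD.

\begin{lemma}\label{lem:subg}
Under Assumptions~\ref{ass:unbiased} and~\ref{ass:subg},
\[
\E_k\exp\Bigl(\frac{\bar B\,\|P_k^\top n_k\|^2}{8\kappa\sigma^2}\Bigr)\le2^{r/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{ass:lower}--\ref{ass:subg} hold with $\LL=LI_d$, and run RS-SGD with $\bar\eta=1/(\kappa L)$. If $\mu T>2\log(2/\delta)$, then with probability at least $1-\delta$,
\[
\min_{0\le k<T}\|\nabla F(x_k)\|^2\le
\frac{4\kappa L\Delta_0+\frac{16\kappa\sigma^2}{\bar B}\bigl(\frac{r\log2}{2}\,T+\log\frac2\delta\bigr)}
{\mu T-\sqrt{2\mu T\log(2/\delta)}} .
\]
\end{theorem}

The bound of \cite[Theorem~4.2]{opt} is this expression with $16$ replaced by $576e(e+1)$ and $\frac{r\log2}2$ replaced by $d\log5+1$, so it follows. Taking $T=\tilde{\mathcal O}(\kappa L\Delta_0/(\mu\epsilon^2))$ and $\bar B=\tilde{\mathcal O}(d\sigma^2/(\mu\epsilon^2))$ gives the oracle complexity $\tilde{\mathcal O}(d^2\mu^{-2}\Delta_0L\sigma^2\epsilon^{-4})$, where \cite{opt} has $d^3/r$ in place of $d^2$.

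\section{Convergence Results for RS-NSGD}\label{sec:nsgd}
In this section, $\{x_k\}$ is generated by RS-NSGD and Assumptions~\ref{ass:lower}--\ref{ass:unbiased} and~\ref{ass:p} are in force. The proofs are in Appendix~\ref{app:nsgd}. Put $\beta:=(\kappa-1)/(d-1)\in[0,1]$, with $\beta:=0$ if $d=1$, and
\[
\ell:=1-\beta+\beta\,\frac{\tr\LL}{\|\LL\|}\in[1,\kappa].
\]
This is the quantity $\ell(\LL)$ of \cite[Definition~5.3]{opt}, and it equals $\kappa$ for $\LL=LI_d$. We shall compare
\[
R_T:=\frac1T\sum_{k=0}^{T-1}\|\nabla F(x_k)\|
\qquad\text{with}\qquad
\cE:=\frac{\Delta_0}{\tau\bar\eta T}+\frac{\bar\eta\,\ell\|\LL\|}{2\tau}+\frac{4\sigma}{\bar B^{(p-1)/p}} .
\]

\subsection{In-expectation Bound}
The noise enters only through the following one-step estimate.

\begin{proposition}\label{prop:drift}
With $c:=\frac12\bar\eta^2\ell\|\LL\|+4\tau\bar\eta\sigma\bar B^{-(p-1)/p}$,
\[
\E_kF(x_{k+1})\le F(x_k)-\tau\bar\eta\|\nabla F(x_k)\|+c .
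\]
\end{proposition}

\begin{theorem}\label{thm:exp}
$\E R_T\le\cE$.
\end{theorem}
Substituting $\bar\eta=\eta T^{-u}$ and $\bar B\ge\max\{1,BT^q\}$ gives \cite[Theorem~5.4]{opt}.

\subsection{High-probability Bound}
Passing to high probability takes one deterministic fact, a form of Glaeser's inequality \cite{glaeser}.

\begin{lemma}\label{lem:sqrt}
Let $a\ge0$ and $h:=F-F_*+a$. Then, for all $x,y\in\R^d$,
\[
\bigl|\sqrt{h(y)}-\sqrt{h(x)}\bigr|\le\|y-x\|_{\LL}/\sqrt2 .
\]
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
With probability at least $1-\delta$,
\[
R_T\le\Bigl(\sqrt{\cE}+\sqrt{\kappa\bar\eta\|\LL\|\Lambda/\tau}\Bigr)^2
\le2\cE+\frac{2\kappa\bar\eta\|\LL\|}{\tau}\log\frac1\delta .
\]
\end{theorem}

For an $L$-smooth $F$, take $\LL=LI_d$. Then $\ell=\kappa$, and the bound reads
\[
R_T\le\frac{2\Delta_0}{\tau\bar\eta T}+\frac{\kappa\bar\eta L}{\tau}\Bigl(1+2\log\frac1\delta\Bigr)+\frac{8\sigma}{\bar B^{(p-1)/p}} .
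\]
Substitute $\bar\eta=\eta T^{-u}$ and $\bar B\ge\max\{1,BT^q\}$. Since $2\le12\sqrt\kappa/\tau$, these three terms are at most the first three terms of \eqref{eq:target}. Thus \eqref{eq:target} holds for all values of its parameters, even without its last term.

The next statement is not needed for \eqref{eq:target}. It comes from the same proof, with Freedman's inequality in place of Azuma--Hoeffding.

\begin{proposition}\label{prop:freedman}
With probability at least $1-\delta$,
\[
\sqrt{R_T}\le\sqrt{\cE}+\sqrt{\ell\bar\eta\|\LL\|\Lambda/\tau}+\Lambda\sqrt{8\kappa\bar\eta\|\LL\|/(\tau T)} .
\]
\end{proposition}
When the problem parameters are known, this yields the high-probability oracle complexity
\begin{equation}\label{eq:oracle}
\tilde{\mathcal O}\Bigl(\frac{r\ell}{\tau^2}\,\frac{\Delta_0\|\LL\|}{\epsilon^2}\Bigl(\frac\sigma\epsilon\Bigr)^{\frac p{p-1}}\Bigr).
\end{equation}
In \cite{opt}, this rate is obtained only in expectation. The high-probability rate there has the dimension factor $d^{3/2}r^{-1/2}\ge d$, whereas \eqref{eq:oracle} has $r\ell\le d$.

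\section{Conclusion}
For RS-NSGD, the high-probability theorem follows from the expected descent inequality and the bound on the step length alone. Neither the law of the subspace nor that of the noise is used again after Proposition~\ref{prop:drift}. Taking $r=d$ gives an equally short proof for minibatch NSGD. The argument needs descent conditionally on the past at every step, so it does not cover momentum variants as it stands.

\appendix

\section{Related Work}\label{app:related}
\subsection{Normalized Gradient Methods}
The high-probability argument that \cite{opt} adapts is that of \cite[Theorem~4]{hfh}. Kornilov et al.\ \cite{kornilov} obtain a bound of the same form for SignSGD. The more recent analysis of preconditioned normalized methods in \cite{fdl} is in expectation. Our inequality \eqref{eq:angle} appears in \cite{hfh} and is a variant of a lemma of Cutkosky and Mehta \cite{cm}. The minibatch estimate \eqref{eq:batch} is also in \cite{hfh}; we derive it by the textbook symmetrization argument.

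\subsection{Optimization via Random Subspaces}
Haar subspaces were analyzed in \cite{kozak} for exact gradients and in \cite{flynn} for stochastic ones. The content of Proposition~\ref{prop:drift} is due to \cite{opt}. That paper differentiates \eqref{eq:tau} to compute the mean of $G_k$, and uses \eqref{eq:tau} directly for the noiseless method. We note that the direct use also works with noise. The symmetry argument for a general $\LL$ is theirs, written here without coordinates. For RS-SGD we follow their descent inequality and their count of well-aligned subspaces. Lemma~\ref{lem:subg} combines a two-case exponential estimate as in \cite{lns} with Gaussian linearization as in \cite{hkz}.

\subsection{Square Roots of Lyapunov Functions}
Lemma~\ref{lem:sqrt} is classical; see \cite{glaeser,gg}. In queueing theory, Eryilmaz and Srikant \cite{es} use concavity to pass from a quadratic Lyapunov function to a norm, whose bounded increments allow them to apply Hajek's drift theorem \cite{hajek}. Our proof uses a device of the same kind, with Glaeser's inequality playing the role of the triangle inequality. In the SGD literature, increments whose size depends on the trajectory are usually handled by generalized Freedman inequalities or by recursions for moment generating functions \cite{harvey,liu}. We are not aware of an earlier use of the square-root argument for normalized stochastic gradient methods.

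\section{Proofs for RS-SGD}\label{app:sgd}

\begin{proof}[Proof of Lemma~\ref{lem:subg}]
The noise $X=X(x,\xi)$ satisfies $\E e^{\langle v,X\rangle}\le e^{\sigma^2\|v\|^2}$ for every $v$. If $\sigma\|v\|\le1$, this follows from $e^t\le t+e^{t^2}$, $\E X=0$ and Assumption~\ref{ass:subg} with $\lambda=\|v\|$. If $\sigma\|v\|>1$, the inequality $\langle v,X\rangle\le\frac12\sigma^2\|v\|^2+\frac1{2\sigma^2}\|X\|^2$ gives $\E e^{\langle v,X\rangle}\le e^{(\sigma^2\|v\|^2+1)/2}\le e^{\sigma^2\|v\|^2}$.

Now condition on $\cF_k$ and $P_k$. Independence of the samples gives $\E e^{\langle v,n_k\rangle}\le e^{\sigma^2\|v\|^2/\bar B}$. Let $Z\sim N(0,I_r)$ be independent of everything else, and let $s^2:=\bar B/(4\kappa\sigma^2)$. Then
\[
\E e^{s^2\|P_k^\top n_k\|^2/2}
\overset{(a)}{=}\E e^{\langle sP_kZ,\,n_k\rangle}
\overset{(b)}{\le}\E e^{\|Z\|^2/4}=2^{r/2}.
\]
In (a) we integrate over $Z$ first. In (b) we integrate over $n_k$ first and use (ii).
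\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Smoothness, (ii) and $\bar\eta\kappa L=1$ give
\[
F(x_{k+1})-F(x_k)\le-\bar\eta\langle P_k^\top\nabla F(x_k),u_k\rangle+\frac{\bar\eta}2\|u_k\|^2
=\frac{\bar\eta}2\Bigl(\|P_k^\top n_k\|^2-\|P_k^\top\nabla F(x_k)\|^2\Bigr).
\]
Let $w_k$ be the unit vector along $\nabla F(x_k)$, or a fixed unit vector if this gradient vanishes. Let $N$ count the indices $k<T$ with $\|P_k^\top w_k\|^2\ge\frac12$. Summing over $k$, we get
\begin{equation}\label{eq:sgdsum}
\frac N2\min_{k<T}\|\nabla F(x_k)\|^2\le\sum_{k<T}\|P_k^\top\nabla F(x_k)\|^2\le2\kappa L\Delta_0+S,
\qquad S:=\sum_{k<T}\|P_k^\top n_k\|^2 .
\end{equation}
Lemma~\ref{lem:subg} and the tower property give $\E\exp(\bar BS/(8\kappa\sigma^2))\le2^{rT/2}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
S\le\frac{8\kappa\sigma^2}{\bar B}\Bigl(\frac{r\log2}2\,T+\log\frac2\delta\Bigr).
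\]
The $k$-th event counted by $N$ belongs to $\cF_{k+1}$ and has probability exactly $\mu$ given $\cF_k$. Hence $N$ is binomial with parameters $T$ and $\mu$. Chernoff's bound $\mathbb P(N\le\mu T-t)\le e^{-t^2/(2\mu T)}$ shows that $N\ge\mu T-\sqrt{2\mu T\log(2/\delta)}>0$ with probability at least $1-\delta/2$. Insert both estimates in \eqref{eq:sgdsum}.
\end{proof}

\section{Proofs for RS-NSGD}\label{app:nsgd}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
By Assumption~\ref{ass:smooth},
\begin{equation}\label{eq:descent}
F(x_{k+1})\le F(x_k)-\bar\eta\langle\nabla F(x_k),G_k\rangle+\tfrac12\bar\eta^2\|G_k\|_{\LL}^2 .
\end{equation}

\emph{Step 1: the linear term.} For all $y,z\in\R^r$, including $z=0$,
\begin{equation}\label{eq:angle}
\langle y,\hat z\rangle\ge\|z\|-\|z-y\|\ge\|y\|-2\|z-y\| .
\end{equation}
With $y=P_k^\top\nabla F(x_k)$ and $z=u_k$, this reads $\langle\nabla F(x_k),G_k\rangle\ge\|P_k^\top\nabla F(x_k)\|-2\|P_k^\top n_k\|$. Since $P_k$ is independent of $(\cF_k,n_k)$, \eqref{eq:tau} gives
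\begin{equation}\label{eq:linear}
\E_k\langle\nabla F(x_k),G_k\rangle\ge\tau\|\nabla F(x_k)\|-2\tau\,\E_k\|n_k\| .
\end{equation}

\emph{Step 2: the noise.} Let $X_j:=X(x_k,\xi_k^j)$, and let $\varepsilon_j$ be independent uniform signs. Then
\begin{equation}\label{eq:batch}
\bar B\,\E_k\|n_k\|
\overset{(a)}{\le}2\,\E_k\Bigl\|\sum_j\varepsilon_jX_j\Bigr\|
\overset{(b)}{\le}2\,\E_k\Bigl(\sum_j\|X_j\|^2\Bigr)^{1/2}
\overset{(c)}{\le}2\,\E_k\Bigl(\sum_j\|X_j\|^p\Bigr)^{1/p}
\overset{(d)}{\le}2\sigma\bar B^{1/p}.
\end{equation}
For (a), subtract conditionally independent copies $X_j'$, which cannot decrease the expected norm, and use the symmetry of $X_j-X_j'$ and the triangle inequality. Step (b) is Cauchy--Schwarz in the signs, (c) uses $p\le2$, and (d) is Jensen's inequality with Assumption~\ref{ass:p}.

\emph{Step 3: the quadratic term.} We claim that
\begin{equation}\label{eq:quad}
\E_k\|G_k\|_{\LL}^2\le\ell\|\LL\| .
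\end{equation}
For $\LL=LI_d$, the only case needed for \eqref{eq:target}, this is immediate from \eqref{eq:step}. For general $\LL$ we may assume $d\ge2$. Condition also on $g_k$. If $g_k=0$, then $G_k=0$. Otherwise put $w:=\hat g_k$. For an orthogonal $U$ fixing $w$, replacing $P_k$ by $UP_k$ turns $G_k$ into $UG_k$. By (i), the conditional mean $M$ of $G_kG_k^\top$ commutes with every such $U$, so $M=\gamma_1ww^\top+\gamma_2I_d$ for some scalars $\gamma_1,\gamma_2$. By (ii) and (iii), $w^\top Mw=\E\|P^\top w\|^2=1$ and $\tr M=\kappa$. Thus $\gamma_2=\beta$, $\gamma_1=1-\beta$, and
\[
\tr(\LL M)=(1-\beta)\,w^\top\LL w+\beta\tr\LL\le\ell\|\LL\|,
\]
which proves \eqref{eq:quad}.

Apply $\E_k$ to \eqref{eq:descent} and insert \eqref{eq:linear}, \eqref{eq:batch} and \eqref{eq:quad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $0\le k\le T$, define
\[
A_k:=\tau\bar\eta\sum_{j<k}\|\nabla F(x_j)\|+(T-k)c,\qquad V_k:=F(x_k)-F_*+A_k .
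\]
These variables are nonnegative. They are integrable because, by \eqref{eq:step}, the iterates stay in a fixed ball. Proposition~\ref{prop:drift} and the definitions give
\begin{equation}\label{eq:V}
\E_kV_{k+1}\le V_k,\qquad V_0=\tau\bar\eta T\,\cE,\qquad V_T\ge\tau\bar\eta T\,R_T .
\end{equation}
Hence $\E R_T\le\cE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Put $v:=y-x$. For every real $t$,
\[
0\le h(x+tv)\le h(x)+t\langle\nabla F(x),v\rangle+\tfrac12t^2\|v\|_{\LL}^2 .
\]
The polynomial on the right is nonnegative, so $\langle\nabla F(x),v\rangle^2\le2h(x)\|v\|_{\LL}^2$. Taking $t=1$ now gives $h(y)\le\bigl(\sqrt{h(x)}+\|v\|_{\LL}/\sqrt2\bigr)^2$. Exchanging $x$ and $y$ gives the other direction.
\end{proof}

We use the Azuma--Hoeffding inequality in the following standard form. Suppose that $D_k$ is $\cF_{k+1}$-measurable, that $\E_kD_k=0$, and that $D_k$ lies in an interval of fixed length $2b$ with $\cF_k$-measurable endpoints. Then $\sum_{k<T}D_k\le b\sqrt{2T\Lambda}$ with probability at least $1-\delta$. (This is Hoeffding's lemma \cite{hoeffding}, $\E_ke^{\lambda D_k}\le e^{\lambda^2b^2/2}$, followed by Markov's inequality.)

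\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_k:=\sqrt{V_{k+1}}-\E_k\sqrt{V_{k+1}}$. By \eqref{eq:V} and Jensen's inequality, $\E_k\sqrt{V_{k+1}}\le\sqrt{V_k}$, so
\begin{equation}\label{eq:doob}
\sqrt{V_T}\le\sqrt{V_0}+\sum_{k<T}D_k .
\end{equation}
The variable $A_{k+1}$ depends only on $x_0,\dots,x_k$, so $m_k:=\sqrt{F(x_k)-F_*+A_{k+1}}$ is $\cF_k$-measurable. Lemma~\ref{lem:sqrt} with $a=A_{k+1}$, together with \eqref{eq:step}, gives
\begin{equation}\label{eq:range}
\bigl|\sqrt{V_{k+1}}-m_k\bigr|\le\bar\eta\|G_k\|_{\LL}/\sqrt2\le\bar\eta\sqrt{\kappa\|\LL\|/2}=:b .
\end{equation}
Thus $D_k$ lies in an $\cF_k$-measurable interval of length $2b$. By Azuma--Hoeffding, with probability at least $1-\delta$,
\[
\sqrt{V_T}\le\sqrt{V_0}+\bar\eta\sqrt{\kappa\|\LL\|T\Lambda}.
\]
Divide by $\sqrt{\tau\bar\eta T}$, use \eqref{eq:V}, and square. The second inequality of the theorem is $(s+t)^2\le2s^2+2t^2$.
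\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freedman}]
Freedman's inequality \cite{freedman} states that martingale differences with $|D_k|\le C$ and $\sum_k\E_kD_k^2\le W$ satisfy
\[
\mathbb P\Bigl(\sum_kD_k\ge t\Bigr)\le\exp\Bigl(-\frac{t^2}{2(W+Ct)}\Bigr)\qquad(t>0).
\]
The right-hand side is at most $\delta$ for $t=\sqrt{2W\Lambda}+2C\Lambda$. By \eqref{eq:range} we may take $C=2b$. By \eqref{eq:range} and \eqref{eq:quad},
\[
\E_kD_k^2\le\E_k\bigl(\sqrt{V_{k+1}}-m_k\bigr)^2\le\tfrac12\bar\eta^2\ell\|\LL\|,
\]
so we may take $W=\frac12T\bar\eta^2\ell\|\LL\|$. Insert the resulting $t$ in \eqref{eq:doob} and divide by $\sqrt{\tau\bar\eta T}$.
\end{proof}

\paragraph{Oracle complexity.}
Assume $\Delta_0>0$, since otherwise $x_0$ is a minimizer. Set
\[
\bar\eta=\sqrt{\frac{\Delta_0}{\ell\|\LL\|T}},\qquad
\bar B=\Bigl\lceil(\sigma/\epsilon)^{\frac p{p-1}}\Bigr\rceil,\qquad
\rho:=\sqrt{\frac{\ell\|\LL\|\Delta_0}{\tau^2T}} .
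\]
Then $\cE\le\frac32\rho+4\epsilon$. For $T\ge\kappa\Lambda$, the last two terms in Proposition~\ref{prop:freedman} are at most $\sqrt{\rho\Lambda}$ and $\sqrt{8\rho\Lambda}$. Hence $R_T=\mathcal O(\epsilon+(1+\Lambda)\rho)$ with probability at least $1-\delta$. The choice $T=\lceil(1+\Lambda)^2\ell\|\LL\|\Delta_0/(\tau\epsilon)^2\rceil$, which exceeds $\kappa\Lambda$ for small $\epsilon$, gives $R_T=\mathcal O(\epsilon)$. After rescaling $\epsilon$ by an absolute constant, the cost $r\bar BT$ is \eqref{eq:oracle}.

\end{document}
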